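# On the Time–Memory Complexity of Monotone Inference in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in a graphical model with $n$ variables, $k$ states per variable and treewidth $w$ takes $nk^{O(w)}$ time if tables of size $k^w$ can be stored. Recursive conditioning needs only linear memory, but takes $k^{O(w\log n)}$ time. Whether the factor $\log n$ can be avoided has been open for more than twenty years. We prove that no monotone algorithm avoids it, already for $k=\mathrm{poly}(n)$. The algorithm may store $k^{(1-\epsilon)w}$ real numbers, apply arbitrary nondecreasing binary operations, use randomness, and err by any multiplicative factor. On long grids with large domains, we show that the optimal time with memory $k^{\sigma w}$ is $k^{(1-\sigma+o(1))w\log n}$ for every fixed $0<\sigma<1$. For algorithms that only add and multiply, this formula holds even with binary variables. As consequences, we prove the monotone case of a conjecture on width-parameterized satisfiability and a superpolynomial time–memory tradeoff for monotone reachability.

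## 1 Introduction

Probabilistic graphical models are a standard tool for structured prediction and reasoning under uncertainty. Their basic computational task is to evaluate the partition function, from which likelihoods and marginals follow. Variable elimination [Dec99] does this in time exponential in the treewidth $w$. Its memory use is also exponential in $w$, and memory is often the first resource to run out.

Many algorithms therefore trade time for memory [DE01, Dar01, AD03, BDP09, DMPS25]. Darwiche's recursive conditioning [Dar01] reaches linear memory, at the price of raising the exponent of the running time from $O(w)$ to $O(w\log n)$. Later methods improve the constants, but the logarithm remains.

The same obstacle appears in the special case of satisfiability. Alekhnovich and Razborov [AR02] asked what width-based algorithms can achieve in polynomial space. Allender, Chen, Lou, Papakonstantinou and Tang [ACLPT14] conjectured that, on formulas of size $N$ and treewidth $\tau$, time $2^{o(\tau\log N)}$ requires space $2^{\Omega(\tau)}$. More recently, Deeds, Merkl, Pichler and Suciu [DMPS25] observed that none of the known space lower bounds applies to their sum-product queries. The following question has thus remained open, even for algorithms that only add and multiply:

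> *Must inference pay a factor $\log n$ in the exponent when its messages do not fit in memory?*

We show that the answer is yes for all monotone algorithms, and we determine the constant in the exponent.

### 1.1 Our Contributions

We study pairwise models on the grid with $w$ rows and $L$ columns. It has $n=wL$ vertices and treewidth at most $w$. A *monotone program* stores real numbers in registers and combines two of them at a time by any nondecreasing function (Definition 3.2). Sums, products, maxima, minima, thresholds and rounding are all allowed. Our lower bound holds for the easy task of deciding whether the partition function $Z$ is positive.

**Theorem 1.1 (Main result).**

(a) *Fix $0<\epsilon<1$. Let $n$ be large, $k\ge n^{20/\epsilon}$ and $w\le n^{1/4}$. Every randomized monotone program that decides whether $Z>0$ with at most $k^{(1-\epsilon)w}$ registers takes $k^{\Omega(\epsilon w\log n)}$ steps.*

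(b) *Fix $0<\sigma<1$, and let $w=n^{o(1)}$ and $k=n^{\omega(1)}$. With at most $k^{\sigma w}$ registers, the optimal number of steps of a monotone program is*
$$k^{(1-\sigma+o(1))\,w\log n},$$
*both for computing $Z$ exactly and for deciding whether $Z>0$ with bounded error.*

With $2k^w+O(1)$ registers, variable elimination needs only $O(nk^{w+1})$ steps. So the logarithm appears as soon as the memory exponent drops by a constant fraction. If $k$ is polynomial in $n$ and $w\to\infty$, part (a) covers every polynomial memory bound.

For programs restricted to addition and multiplication, the domains need not be large.

**Theorem 1.2 (Small domains).** *Fix $0<\sigma<1$. Let $k\ge2$, $w=n^{o(1)}$ and $w\log k=\omega(\log\log n)$. With at most $k^{\sigma w}$ registers, the optimal number of steps of a sum-product program for $Z$ is $k^{(1-\sigma+o(1))w\log n}$.*

**Table 1.** Steps needed with $S$ registers, where $\Omega(\log L)\le S\le k^w$, $j=\lfloor\log(L/w^2)\rfloor$ and $\lambda=\mathrm{poly}(n,\log k)$.

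| Bound | Programs | Steps | Reference |
|---|---|---|---|
| Upper | Sum-product | $nk^{2w}\cdot O(k^w\log L/S)^{\lceil\log L\rceil}$ | Theorem 4.1, after [BBRS98, Dar01] |
| Lower | Randomized monotone | $((k/\lambda)^w/S)^{j}$ | Theorem 4.2 |
| Lower | Sum-product | $(k^w/(6Sjw\log k))^{j}$ | Theorem 4.3 |

In summary:

- A blocked form of recursive conditioning has the optimal exponent on long grids, including the leading constant.
- The conjecture of [ACLPT14] holds for monotone programs, for widths from $\Theta(\log N)$ to a fixed power of $N$ (Corollary 4.4).
- Monotone programs cannot solve directed reachability on $N$ vertices in polynomial time with $N^{1-\epsilon}$ registers (Corollary 4.5).

## 2 Related Work

**Complexity of Inference.** Conditional lower bounds show that inference time must grow with treewidth [CSH08], but they do not address memory. Allen and Darwiche [AD03] optimize caching within recursive conditioning, and [DMPS25] compare several classes of evaluation plans. In [ACLPT14], limits are proved for the authors' own family of algorithms. We place no restriction on the order of evaluation or on what is stored.

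**Monotone Computation.** For a fixed graph, Komarath, Pandey and Rahul [KPR20] show that treewidth and treedepth determine monotone arithmetic circuit size and formula size, respectively. Their circuits have unlimited memory, and their formulas cannot reuse a value. Dörfler and Rogovskyy [DR26] prove a width hierarchy for monotone algebraic branching programs. For reachability, the monotone lower bounds of [KW90, Pot10] concern depth and space of order $\log^2N$. A time–space tradeoff for nearly linear space is known in the NNJAG model, where an algorithm moves pebbles on the input graph [EPA99].

**Time–Space Tradeoffs for Proofs.** The closest earlier argument is due to Beame, Beck and Impagliazzo [BBI12], extended in [BNT13]. They subdivide a resolution refutation of parity constraints on a long grid-like graph into nested epochs. Their tradeoff has an exponent of order $\log\log N/\log\log\log N$. Ours concerns computation rather than proofs, and reaches the tight exponent $\log n$.

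**Techniques.** Cutting an execution into intervals and examining the stored values at the cuts is the method of Hong and Kung [HK81]. Binary search over memory configurations appears in [HN12]. Monotone real gates are due to Pudlák [Pud97]. Our test inputs come from [RM99, GP14], and the removal of small error sets follows [GGKS18]. Lemma D.2 is a robust sunflower argument in the manner of [Ros14, LMMPZ22], and the final count resembles Razborov's proof of the switching lemma [Raz95]. Lemma E.1 is the exchange argument of [JS82]. The new parts are Lemma C.3 and a count that loses only one factor of the memory size for each separator of the grid.

## 3 Preliminary

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. We assume $k\ge2$ and $L\ge2w^2$, and we set
$$j:=\lfloor\log(L/w^2)\rfloor\ge1.$$

### 3.1 Inference on a Grid

**Definition 3.1 (Partition function).** Let $V$ be the vertex set of the $w\times L$ grid. The *factors* are its vertices and edges. Each factor $f$ has a nonnegative table $\theta_f$ indexed by the states of its one or two vertices. Writing $x_f$ for the restriction of $x$ to these vertices,
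$$Z(\theta):=\sum_{x\in[k]^V}\ \prod_f\theta_f(x_f).$$

The input has $\Theta(nk^2)$ entries. The case $w=1$ is a linear-chain random field.

### 3.2 Monotone Programs

**Definition 3.2 (Monotone program).** A monotone program has $S$ registers with values in $[0,\infty)$ and a fixed sequence of $T$ steps. Each step overwrites one register with one of the following:

- a table entry;
- a constant;
- $\varphi(a,b)$, where $a,b$ are the contents of previously written registers and $\varphi$ is nondecreasing in each argument.

In the last case, the steps that wrote $a$ and $b$ are the *operands*. The function $\varphi$ may differ from step to step. We write $g_t(\theta)$ for the value produced by step $t$, and the output is $g_T(\theta)$. In a *sum-product program*, every $\varphi$ is addition or multiplication.

Neither the input nor the program text counts toward memory. The model includes variable elimination, cutset conditioning, recursive conditioning with any value-independent caching policy, sliced tensor contraction, and their max-product and floating-point versions. It excludes subtraction of computed values and branching on data.

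**Definition 3.3 (Deciding positivity).** A program *accepts* if its output is positive. A *randomized* program is a distribution over programs with at most $S$ registers and $T$ steps. It *decides positivity* if, on every input with entries in $\{0,1\}$, with probability at least $2/3$ it accepts exactly when $Z>0$.

Any multiplicative approximation of $Z$, or of the largest weight of an assignment, decides positivity.

## 4 Main Results

Theorems 1.1 and 1.2 follow from the next three bounds.

### 4.1 Upper Bound

**Theorem 4.1 (Informal version of Theorem B.1).** *A sum-product program computes $Z$ with $O(B\log L)$ registers in $O(nk^{2w}\lceil k^w/B\rceil^{\lceil\log L\rceil})$ steps.*

### 4.2 Lower Bounds

**Theorem 4.2 (Informal version of Theorem D.4).** *Every randomized monotone program that decides positivity has $T\ge((k/\lambda)^w/S)^j$, where $\lambda=\mathrm{poly}(n,\log k)$.*

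Zero entries are not essential. If every zero is replaced by $\eta<\gamma^{-2}k^{-n}$, an approximation of $Z$ within a factor $\gamma$ still separates the two cases. The replacement and the final threshold are both monotone. So, up to a constant factor in $T$, the bound also holds for approximate inference with strictly positive tables.

**Theorem 4.3 (Informal version of Theorem E.2).** *Every sum-product program for $Z$ has $T\ge(k^w/(6Sjw\log k))^j$.*

### 4.3 Satisfiability and Reachability

A subformula of a CNF formula $\Phi$ can be specified by one bit per clause, equal to 1 when the clause is deleted. Satisfiability is monotone in these bits.

**Corollary 4.4.** *For $\tau$ ranging from $\Theta(\log N)$ to $N^{\Omega(1)}$, there are CNF formulas $\Phi$ of size $N$ and treewidth at most $\tau$ with the following property. Every monotone program that decides satisfiability of subformulas of $\Phi$ with at most $2^{\tau/4}$ registers takes $2^{\Omega(\tau\log N)}$ steps.*

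**Corollary 4.5.** *For fixed $\epsilon>0$, a monotone program for directed $s$–$t$ reachability on $N$ vertices with at most $N^{1-\epsilon}$ registers takes $N^{\Omega(\log N)}$ steps. A monotone program with polynomially many steps needs $N/2^{O(\sqrt{\log N})}$ registers.*

The last bound has the same form as the space used by the polynomial-time algorithm of [BBRS98].

## 5 Technical Overview

**Upper Bound.** We treat a column as one variable with $k^w$ states. We condition on the middle column lying in a block of $B$ states, and recurse on both halves.

**From Programs to Refutations.** We compare two inputs. One has a single assignment $x$ of positive weight. The other has none, because it encodes a contradictory system of parity constraints. If a step is larger on the first input than on the second, so is one of its operands. For most $x$, this turns the program into a refutation of the parity system, with the same time and memory.

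**Bisection in Time.** We run a binary search over the execution while keeping a window of columns. At the left end of the time interval, no stored value has dealt with any part of the window. At the right end, some stored value has dealt with all of it. A value at the midpoint that has dealt with only part of the window exposes a separator of $w$ vertices. We record the separator and keep the larger side of the window. This produces $j$ disjoint separators.

**Counting.** There are only about $T(S\log T)^j$ ways to choose the stored values in this search. Given these choices, each exposed vertex has only polynomially many possible states, out of $k$. The search succeeds for a constant fraction of all $x$, so $T(S\log T)^j$ is at least about $k^{jw}$.

## 6 Conclusion

For monotone algorithms, the factor $\log n$ in recursive conditioning is necessary, and on long grids each bit removed from the logarithm of the memory costs about a factor $n$ in time. We do not prove this for unrestricted algorithms. Doing so for $w=1$ would separate $\mathsf L$ from $\mathsf{NL}$. A more accessible question is whether Theorem 1.1 holds for binary pairwise models, as it does for sum-product programs.

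# Appendix

**Roadmap.** Section A collects definitions and tools. Section B proves the upper bound. Section C proves the bisection lemma, which Section D applies to monotone programs and Section E to sum-product programs. Section F derives the main theorems and the corollaries.

## A Preliminary

### A.1 Live and Visible Steps

Step $t$ is *live at time* $s\in\{0,\dots,T\}$ if $t\le s$ and none of the steps $t+1,\dots,s$ overwrites its register. At most $S$ steps are live at any time, and none is live at time 0. The operands of step $s$ are live at time $s-1$. So is every step other than $s$ that is live at time $s$.

The *bisection intervals* are obtained from $(0,T]$ by repeatedly splitting each $(s_0,s_1]$ with $s_1-s_0\ge2$ at its midpoint $\lfloor(s_0+s_1)/2\rfloor$. Step $t$ is *visible from* step $u$ if it is live at the splitting point of some bisection interval that contains $u$. With $h:=\lceil\log T\rceil$, at most $Sh$ steps are visible from $u$.

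### A.2 Parity Constraints

Let $\Lambda=\{0,1\}^4$. A *labeling* $z\in\Lambda^V$ gives each vertex $v$ one bit $z_{v,e}$ for each incident edge $e$. Spare bits are ignored. Fix a vertex $v_0$, and put $c_{v_0}=1$ and $c_v=0$ for $v\ne v_0$.

The labeling *violates* the edge $e=uv$ if $z_{u,e}\ne z_{v,e}$. It *violates* the vertex $v$ if $\sum_{e\ni v}z_{v,e}\not\equiv c_v\pmod2$. It is *critical at* $v$ if $v$ is the only factor that it violates.

**Fact A.1.**

1. *Every labeling violates an odd number of factors.*
2. *If $z$ is critical at $v$ and $P$ is a path from $v$ to $v'$, then some labeling critical at $v'$ agrees with $z$ outside the vertices of $P$.*
3. *Every vertex has a critical labeling.*

*Proof.* The zero labeling is critical at $v_0$. Flipping $z_{v,e}$ changes the status of exactly two factors, $v$ and $e$. This gives (1). For (2), flip both bits of every edge of $P$. Part (3) follows since the grid is connected. ∎

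We call the operation in (2) *moving the violation along $P$*.

### A.3 Janson's Inequality

**Lemma A.2 ([JLR00, Theorem 2.14]).** *Let $X=\sum_\alpha I_\alpha$, where each $I_\alpha$ is the product of a nonempty subset of a family of independent Bernoulli variables. Let $\bar\Delta=\sum\mathbb E[I_\alpha I_{\alpha'}]$, summed over ordered pairs whose subsets intersect, including $\alpha=\alpha'$. Then $\Pr[X=0]\le\exp(-(\mathbb EX)^2/(2\bar\Delta))$.*

## B Upper Bound

The algorithm is recursive conditioning on blocks of states, as in the short-path procedure of [BBRS98].

**Theorem B.1 (Formal version of Theorem 4.1).** *For each integer $1\le B\le k^w$, some sum-product program computes $Z$ with $O(B\log L)$ registers and $O(nk^{2w}q^{\lceil\log L\rceil})$ steps, where $q=\lceil k^w/B\rceil$.*

*Proof.* Assign each factor to one pair of consecutive columns that contains it. Then $Z$ is the sum of the entries of $M_1\cdots M_{L-1}$, where $M_i$ is indexed by the joint states of columns $i$ and $i+1$. Each entry of $M_i$ is a product of $O(w)$ table entries. Split the $k^w$ column states into $q$ blocks of size at most $B$.

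For blocks $D,D'$ and vectors $p,p'$ indexed by them, the procedure $\mathrm{Push}(i,i',D,D',p,p')$ adds $p^\top(M_i\cdots M_{i'-1})[D,D']$ to $p'$. If $i'=i+1$, it does so directly in $O(wB^2)$ steps. Otherwise let $c=\lfloor(i+i')/2\rfloor$. For each block $D''$ in turn, it sets a temporary vector $p''$ to zero and calls
$$\mathrm{Push}(i,c,D,D'',p,p''),\qquad \mathrm{Push}(c,i',D'',D',p'',p').$$
Correctness follows from block matrix multiplication.

To compute $Z$, call $\mathrm{Push}(1,L,D,D',\mathbf1,\mathbf0)$ for all $q^2$ pairs of blocks and add up the entries of the results. The recursion has depth at most $\lceil\log L\rceil$ and stores one vector per level. Fewer than $2L$ column intervals occur, and each is called at most $q^{2+\lceil\log L\rceil}$ times. Charging each initialization to the next call, a call costs $O(wB^2)$ steps. The bound follows from $qB\le2k^w$. ∎

## C The Bisection Lemma

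Section C.1 defines the structure that both lower bounds extract from a program. Section C.2 shows that this structure exposes $jw$ vertices.

### C.1 Refutations and Traces

**Definition C.1 (Refutation).** A *refutation* on a program is a family of sets $R_1,\dots,R_T\subseteq\Lambda^V$ such that:

1. $R_T=\Lambda^V$;
2. if $t$ has operands $t',t''$, then $R_t\subseteq R_{t'}\cup R_{t''}$;
3. if $t$ has no operands, then some factor is violated by every $z\in R_t$.

For $U\subseteq V$, the partial labeling $(U,z_U)$ *decides* $t$ if all or none of its extensions lie in $R_t$. A *query rule* assigns a nonempty set $E\subseteq V\setminus U$ to each $t$ and each $(U,z_U)$ that does not decide $t$.

**Definition C.2 (Trace).** A *trace at step $u$* starts with $U=\emptyset$ and has $j$ *rounds*. Round $i$ has a labeling $z^i$ and a set of steps $\Gamma_i$. This set consists either of one step visible from $u$ or of the operands of $u$.

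A round consists of zero or more *stages*. A stage of round $i$ picks some $t\in\Gamma_i$ that $(U,z^i_U)$ does not decide, and adds to $U$ the set given by the query rule.

### C.2 Finding a Large Trace

**Lemma C.3 (Bisection).** *For every refutation and every query rule, some trace ends with $|U|\ge jw$.*

We use the following terms. A *strip* is a set of $w$ consecutive columns, a *band* is a set of $w^2$ consecutive columns, and a *window* is a set of at least $w^2$ consecutive columns. A band is *heavy* if it contains at least $w$ vertices of the current set $U$.

Step $t$ *owns* a strip $\Sigma$ if there is a labeling $z^*$, critical at a vertex of $\Sigma$, such that $R_t$ contains every labeling that agrees with $z^*$ outside $\Sigma$. Step $t$ is *full* on a window $W$ if every band in $W$ contains a strip that $t$ owns. It is *empty* on $W$ if it owns no strip in $W$. These two properties exclude each other, and both pass to smaller windows.

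A step without operands owns no strip. Indeed, let $z^*$ be critical at $v\in\Sigma$. Flipping one bit $z^*_{v,e}$ gives a labeling that violates only $e$. The two labelings agree outside $\Sigma$ and violate no common factor, so they cannot both lie in $R_t$.

**Claim C.4.** *Suppose that $t$ owns a strip $\Sigma$ in the window $W$, that $R_t\subseteq\bigcup_{t'\in\Gamma}R_{t'}$, and that no step of $\Gamma$ is full on $W$. Starting from any $U$, there is a round with step set $\Gamma$ after which $W$ contains a heavy band.*

*Proof.* We end the round as soon as $W$ contains a heavy band, which may be immediately. Until then, every strip in $W$ has fewer than $w$ vertices of $U$, since it lies in a band of $W$. So each such strip has a row and a column that miss $U$.

Let $z^*$ witness that $t$ owns $\Sigma$. We maintain a labeling $z$ that agrees with $z^*$ outside $\Sigma$ and is critical at a vertex $v\in\Sigma$ whose column misses $U$. The first such $z$ is obtained by moving the violation of $z^*$ inside $\Sigma$.

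While $(U,z_U)$ fails to decide some step of $\Gamma$, perform a stage with that step. This enlarges $U$ to a set $U'$. If the round does not end, then $\Sigma$ has a row and a column that miss $U'$. Move the violation along the column of $v$ to that row, and along the row to that column. The path stays in $\Sigma$ and avoids $U$. So the invariant holds for $U'$, and $z_U$ is unchanged.

The labels used by a stage are therefore never changed later in the round. Hence the final $z$ serves as the labeling of the whole round.

Since $U$ grows, the loop stops. Suppose it stops without a heavy band, so that $(U,z_U)$ decides every step of $\Gamma$. We have $z\in R_t$, and so $z\in R_{t'}$ for some $t'\in\Gamma$. Thus $R_{t'}$ contains every labeling that agrees with $z$ on $U$.

Call a column *free* if it misses $U$. Two successive free columns of $W$ have at most $w-1$ columns between them. Those columns contain fewer than $w$ vertices of $U$, so some row joins the two free columns while avoiding $U$. Hence all free columns of $W$ are connected to $v$ by paths avoiding $U$.

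Now take any band in $W$. It splits into $w$ disjoint strips, and one of them, $\Sigma'$, misses $U$. Move the violation of $z$ into $\Sigma'$ along a path avoiding $U$. The resulting labeling witnesses that $t'$ owns $\Sigma'$. So $t'$ is full on $W$, a contradiction. ∎

*Proof of Lemma C.3.* We maintain a bisection interval $(s_0,s_1]$ and a window $W$ such that

$$\text{every step live at }s_0\text{ is empty on }W,\quad\text{and some step live at }s_1\text{ is full on }W.\tag{1}$$

Initially the interval is $(0,T]$ and $W$ is the whole grid. Then (1) holds, because nothing is live at time 0 and step $T$ owns every strip.

After each round, we delete one heavy band from $W$ and keep the longer remaining side. This reduces $|W|+w^2$ by a factor of at most 2, where $|W|$ counts columns. Since $L\ge2^jw^2$, the set $W$ is still a window after at most $j-1$ rounds, and (1) is preserved.

Repeat the following until $j$ rounds have been performed.

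*Case 1: $s_1-s_0\ge2$.* Let $s$ be the midpoint. If some step $t$ live at $s$ is neither full nor empty on $W$, perform the round of Claim C.4 with $\Gamma=\{t\}$. Otherwise, pass to $(s_0,s]$ if some step live at $s$ is full, and to $(s,s_1]$ if all are empty. This preserves (1).

*Case 2: $s_1-s_0=1$.* The full step in (1) is not live at $s_0$, so it is step $s_1$. It owns a strip in $W$, so it has operands. They are live at $s_0$ and hence empty on $W$. Perform the round of Claim C.4 with $t=s_1$ and with $\Gamma$ its set of operands.

Each iteration performs a round or shortens the interval, so the process ends. Let $u$ be the final value of $s_1$. Every interval used contains $u$, so the steps chosen in Case 1 are visible from $u$. The rounds thus form a trace at $u$. The $j$ deleted bands are disjoint and heavy, so $|U|\ge jw$. ∎

## D Lower Bound for Monotone Programs

Section D.1 defines the test inputs. Section D.2 bounds the number of ways in which a step can depend on new vertices. Section D.3 builds the refutations, and Section D.4 counts their traces. Put
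$$r:=256\,n^2\log k,\qquad\lambda:=2^{18}n^9\log^2k.$$
In Sections D.1–D.3 we consider a randomized program that decides positivity, and we assume $k>\lambda$ and $T\le k^n$.

### D.1 Test Inputs

For $x\in[k]^V$, let $\theta^x_f(a)$ be 1 if $a=x_f$ and 0 otherwise. Then $Z(\theta^x)=1$.

For $y\in\Lambda^{V\times[k]}$, let $\theta^y_f(a)$ be 0 if the labels $(y(v,a_v))_{v\in f}$ violate $f$, and 1 otherwise. Write $y[x]$ for the labeling $(y(v,x_v))_{v\in V}$. Each $y[x]$ violates some factor, so $Z(\theta^y)=0$.

All probabilities over $x$ and $y$ are uniform. By averaging, we can fix a deterministic program whose error probabilities on $\theta^x$ and $\theta^y$ sum to at most $2/3$. It accepts at least a third of the inputs $\theta^x$. It rejects $\theta^y$ for all $y$ in a set $Y_0$ of probability at least $1/3$.

We replace real values by ranks. Let
$$\mathrm{rk}_t(c):=|\{x:g_t(\theta^x)\le c\}|,\qquad G_t(y):=\mathrm{rk}_t(g_t(\theta^y))\in\{0,\dots,k^n\}.$$
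Then
$$g_t(\theta^y)<g_t(\theta^x)\iff G_t(y)<\mathrm{rk}_t(g_t(\theta^x)).\tag{2}$$

A *pattern* is a triple $\pi=(U,\alpha,\zeta)$ with $U\subseteq V$, states $\alpha\in[k]^U$ and labels $\zeta\in\Lambda^U$. We say that $y$ *matches* $\pi$ if $y(v,\alpha_v)=\zeta_v$ for all $v\in U$. A *cell* is a set
$$\{y:\ y\text{ matches }\pi,\ G_t(y)=i\}$$
for some $t,\pi,i$. There are at most $T(16k+1)^n(k^n+1)\le k^{4n}$ cells.

Let $\delta:=k^{-4n}/6$ and start with $Y=Y_0$. While some cell meets $Y$ in a nonempty set of probability less than $\delta$, remove that set from $Y$. Each cell is used at most once, so the final $Y$ has probability at least $1/6$. Moreover,

$$\text{every cell that meets }Y\text{ meets it in a set of probability at least }\delta.\tag{3}$$

Define
$$m_t(\pi):=\min\{G_t(y):y\in Y\text{ matches }\pi\},$$
with $\min\emptyset=\infty$. Extending a pattern cannot decrease $m_t$. Neither $Y$ nor $m_t$ depends on a particular $x$.

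### D.2 Few Extensions Raise the Minimum

**Definition D.1 (Jump).** Let $\pi$ be a pattern on $U$. A *jump* of $(t,\pi)$ is a pattern $\eta$ on a nonempty set $E\subseteq V\setminus U$ such that $m_t(\pi\cup\eta)>m_t(\pi)$, while $m_t(\pi\cup\eta')=m_t(\pi)$ for every proper restriction $\eta'$ of $\eta$.

**Lemma D.2.** *Fix $t,\pi,E$ and $\rho\in\Lambda^E$. At most $r^{|E|}$ vectors $\alpha\in[k]^E$ make $(E,\alpha,\rho)$ a jump of $(t,\pi)$.*

*Proof.* Suppose there are more. Choose a maximal $J\subseteq E$ for which some $\beta\in[k]^J$ is extended by more than $r^{|E|-|J|}$ of these vectors. The empty set qualifies and $E$ does not, so $\ell:=|E\setminus J|\ge1$.

Let $\mathcal H\subseteq[k]^{E\setminus J}$ consist of the restrictions of the vectors that extend $\beta$. By maximality, prescribing any $i\ge1$ coordinates leaves at most $r^{\ell-i}<r^{-i}|\mathcal H|$ members of $\mathcal H$.

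Let $X(y)$ count the $\alpha\in\mathcal H$ with $y(v,\alpha_v)=\rho_v$ for all $v\in E\setminus J$. The events $y(v,a)=\rho_v$ are independent and have probability $1/16$. So $\mathbb EX=16^{-\ell}|\mathcal H|$. Grouping pairs by the coordinates on which they agree gives
$$\bar\Delta\le|\mathcal H|^2\sum_{i=1}^{\ell}\binom\ell i r^{-i}16^{-2\ell+i}=(\mathbb EX)^2\big((1+16/r)^\ell-1\big)\le\frac{32n}{r}(\mathbb EX)^2,$$
where the last step uses $\ell\le n$ and $16n\le r$. By Lemma A.2,
$$\Pr[X=0]\le e^{-r/(64n)}\le k^{-5n}<\delta.$$

On the other hand, $\eta'=(J,\beta,\rho_J)$ is a proper restriction of a jump. So $m_t(\pi\cup\eta')=m_t(\pi)$, and this value is finite because a jump exceeds it. By (3), the set of $y\in Y$ that match $\pi\cup\eta'$ and have $G_t(y)=m_t(\pi)$ has probability at least $\delta$. None of these $y$ matches a jump of $(t,\pi)$, so all have $X(y)=0$. This is a contradiction. ∎

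### D.3 Building a Refutation

Call $x$ *good* if the program accepts $\theta^x$ and no pattern of the form $(E,x_E,\rho)$ is a jump of $(T,\emptyset)$. By Lemma D.2, the second condition fails with probability at most
$$\sum_{\ell\ge1}(16nr/k)^\ell\le1/12,$$
since $16nr\le k/64$. Hence $\Pr[x\text{ is good}]\ge1/4$.

**Lemma D.3.** *For good $x$, the sets*
$$R_t:=\{y[x]:\ y\in Y,\ g_t(\theta^y)<g_t(\theta^x)\}$$
*form a refutation. It has a query rule with the following property: whenever the rule returns $E$ for $t$ and $(U,z_U)$, some pattern $(E,x_E,\rho)$ is a jump of $(t,(U,x_U,z_U))$.*

*Proof.* We check the three conditions of Definition C.1.

For any labeling $z$, we have $m_T(V,x,z)=m_T(\emptyset)<\infty$. Otherwise a minimal restriction of $(V,x,z)$ that raises $m_T$ would be a jump, and $x$ would not be good. So some $y\in Y$ has $y[x]=z$. Since $g_T(\theta^y)=0<g_T(\theta^x)$, we get $z\in R_T$.

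Let $t$ have operands $t',t''$. If both operands are at least as large on $\theta^y$ as on $\theta^x$, then so is step $t$, by monotonicity. Thus $R_t\subseteq R_{t'}\cup R_{t''}$.

If $t$ writes a constant, then $R_t=\emptyset$. If $t$ reads $\theta_f(a)$, then $\theta^y_f(a)<\theta^x_f(a)$ implies that $a=x_f$ and that $y[x]$ violates $f$.

For the query rule, (2) shows that $z\in R_t$ exactly when $m_t(V,x,z)<\mathrm{rk}_t(g_t(\theta^x))$. If $(U,z_U)$ does not decide $t$, then $m_t(V,x,z')$ is not constant over the extensions $z'$ of $z_U$. So it exceeds $m_t(U,x_U,z_U)$ for some extension $z'$. Return a minimal $E\subseteq V\setminus U$ for which adding $(E,x_E,z'_E)$ raises $m_t$. ∎

### D.4 Proof of the Lower Bound

**Theorem D.4 (Formal version of Theorem 4.2).** *Let $L\ge2w^2$ and $\lambda=2^{18}n^9\log^2k$. Every randomized monotone program that decides positivity with $S$ registers and $T$ steps satisfies*
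$$T\ge\left(\frac{(k/\lambda)^w}{S}\right)^{\lfloor\log(L/w^2)\rfloor}.$$

*Proof.* The bound is trivial if $k\le\lambda$. It is also trivial if $T>k^n$, because $jw\le n$. So Sections D.1–D.3 apply.

By Lemmas D.3 and C.3, each good $x$ has a trace that ends with $d:=|U|\ge jw$. Fix one, together with a jump for each stage. The *shape* of the trace consists of:

- the step $u$ and the sets $\Gamma_1,\dots,\Gamma_j$, with at most $T(Sh+1)^j$ choices;
- the vertices of $U$, listed stage by stage, with at most $n^d$ choices;
- for each listed vertex, its round, whether it begins a stage, and which of the at most two steps of that round its stage uses, with at most $(4j)^d$ choices;
- for each listed vertex, its label in the jump that added it and its labels in $z^1,\dots,z^j$, with at most $16^{(j+1)d}$ choices.

The shape does not record any states $x_v$. Fix a shape and reveal these states stage by stage. At the start of a stage of round $i$, the shape and the states revealed so far determine the step $t$, the current pattern $(U,x_U,z^i_U)$, the new set $E$, and the labels $\rho$ of the jump. By Lemma D.2, there are at most $r^{|E|}$ possibilities for $x_E$. So one shape accounts for at most a fraction $(r/k)^d$ of all $x$.

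Since $2^j\le n$, we have
$$n\cdot4j\cdot16^{j+1}\cdot r\le\kappa:=2^{14}n^8\log k,$$
and $\kappa\le k/2$. Summing over all shapes gives
$$\frac14\le T(Sh+1)^j\sum_{d\ge jw}(\kappa/k)^d\le2T(Sh+1)^j(\kappa/k)^{jw}.$$
Finally, $T\le k^n$ implies $Sh+1\le2Sn\log k$. Therefore
$$T\ge\frac18\left(\frac{(k/\kappa)^w}{2Sn\log k}\right)^j\ge\left(\frac{(k/\lambda)^w}{S}\right)^j,$$
where the last step uses $j,w\ge1$ and $\lambda=16\kappa n\log k$. ∎

## E Lower Bound for Sum-Product Programs

Fix a sum-product program that outputs $Z$ on all nonnegative inputs. Its output then equals $Z$ as a polynomial.

A *parse tree* is obtained by unfolding the program from step $T$, keeping one operand of each sum and both operands of each product. We discard trees with a leaf equal to the constant 0. The output is the sum, over all parse trees, of the product of the leaves. Nothing cancels, so every parse tree yields a positive multiple of $\prod_f\theta_f(x_f)$ for some $x$, and every $x$ has a parse tree.

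For a set $A$ of factors, let $\partial A$ be the set of vertices that belong both to a factor in $A$ and to a factor outside $A$.

**Lemma E.1 (After [JS82]).** *Let step $t$ occur in parse trees of $x$ and of $x'$. The factors read below the two occurrences form the same set $A_t$, and $x$ and $x'$ agree on $\partial A_t$.*

*Proof.* Let the two sets be $A$ and $A'$. Replacing the first subtree by the second gives a parse tree with monomial
$$\prod_{f\notin A}\theta_f(x_f)\prod_{f\in A'}\theta_f(x'_f).$$
This is a monomial of $Z$. It contains each factor once, so $A=A'$. Its states are consistent, so $x$ and $x'$ agree on $\partial A$. ∎

**Theorem E.2 (Formal version of Theorem 4.3).** *Let $k\ge2$ and $L\ge2w^2$. Every sum-product program that computes $Z$ with $S$ registers and $T$ steps satisfies $T\ge(k^w/(6Sjw\log k))^j$.*

*Proof.* Fix $x$ and one parse tree of $x$. If $t$ occurs in this tree, let $R_t$ be the set of labelings that violate an odd number of factors in $A_t$. Otherwise let $R_t=\emptyset$.

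These sets form a refutation. The root has all factors, so Fact A.1 gives $R_T=\Lambda^V$. A sum has the same factors as its chosen operand. The factors of a product are the disjoint union of those of its operands. A leaf has at most one factor.

Flipping a bit at a vertex outside $\partial A_t$ changes the status of zero or two factors of $A_t$. So membership in $R_t$ depends only on the labels on $\partial A_t$, and $E=\partial A_t\setminus U$ defines a query rule.

Lemma C.3 gives a trace with $|U|\ge jw$. Its final set $U$ is the union of the sets $\partial A_t$ over the steps used in its stages. These steps occur in the parse tree of $x$, since all other steps are always decided. By Lemma E.1, they determine both $U$ and $x_U$.

There are $T$ choices for $u$, and at most $Sh+4$ choices for the set of steps used in each round. Each combination accounts for at most a fraction $k^{-jw}$ of all $x$. Hence
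$$T(Sh+4)^j\ge k^{jw}.$$
If $T>k^{jw}$ we are done. Otherwise $Sh+4\le6Sjw\log k$, and the bound follows. ∎

## F Proofs of the Main Theorems and Corollaries

*Proof of Theorem 1.1.* In part (a), for large $n$ we have $\lambda\le k^{\epsilon/2}$ and $j=\lfloor\log(n/w^3)\rfloor\ge\frac14\log n-1$. Theorem D.4 gives $T\ge k^{\epsilon wj/2}$.

In part (b), $\lambda=k^{o(1)}$ and $j=(1-o(1))\log n$, so Theorem D.4 gives the lower bound. For the upper bound, apply Theorem B.1 with $B=\Theta(k^{\sigma w}/\log L)$. This gives
$$\log T\le O(\log n+w\log k)+\lceil\log L\rceil\big((1-\sigma)w\log k+O(\log\log n)\big),$$
which is $(1-\sigma+o(1))\,w\log k\log n$. ∎

*Proof of Theorem 1.2.* The upper bound is the same. The hypotheses give $j=(1-o(1))\log n$ and $\log(6jw\log k)=o(w\log k)$. So Theorem E.2 gives the lower bound. ∎

*Proof of Corollary 4.4.* Let $1\le w\le n^{1/4}$, and let $k$ be a power of two in $[n^{40},2n^{40})$. Encode each state by $\log k$ Boolean variables. For every table entry $(f,a)$, let $\Phi$ contain the clause expressing $x_f\ne a$. Its size is $N=n^{\Theta(1)}$, and its primal and incidence treewidths are at most $\tau=(w+1)\log k$.

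Deleting the clauses with $\theta_f(a)=1$ leaves a satisfiable formula exactly when $Z(\theta)>0$. Since $2^{\tau/4}\le k^{w/2}$, Theorem 1.1(a) with $\epsilon=1/2$ gives $T\ge k^{\Omega(w\log n)}=2^{\Omega(\tau\log N)}$. ∎

*Proof of Corollary 4.5.* Take $w=1$, $L=2^j$ and $k=\lfloor(N-2)/L\rfloor$. Form a layered graph on the pairs $(i,a)\in[L]\times[k]$, and add a source, a sink, and isolated vertices to reach $N$ vertices. The arc from the source to $(1,a)$ has indicator $\theta_1(a)$. The arc from $(i,a)$ to $(i+1,b)$ has indicator $\theta_{i,i+1}(a,b)\theta_{i+1}(b)$. Every $(L,a)$ has an arc to the sink.

The sink is reachable exactly when $Z>0$. Each arc indicator costs at most three steps and two extra registers. So Theorem D.4 shows that a monotone program for reachability satisfies
$$3T\ge\left(\frac{N}{C\,S\,2^{10j}\log^2N}\right)^j$$
for an absolute constant $C$. Taking $j=\lfloor(\epsilon/20)\log N\rfloor$ gives the first statement. Taking $j=\lceil\sqrt{\log N}\rceil$ gives the second. ∎
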